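# Minimax Regret Rates for Data-Driven Fair Transit Resource Allocation under Stable Total Ridership

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Xie, and Witten proposed a distributionally robust model, DrFRAM, for allocating buses to routes from limited data, and found numerically that it outperforms sample average approximation (SAA). This paper determines how far its out-of-sample performance can be improved. We assume that total peak ridership stays within a constant factor of a known level and may be split among routes arbitrarily. For $I$ routes, $N$ independent samples, and fleet capacity $R\ge3$ times that level, the best worst-case relative regret of any policy has order

$$\Delta=\min\left\{R,\ \sqrt{I\min\{R,I\}/N}\right\}.$$

Here the number of bus types, their capacity ratio, and the abandonment weight are treated as constants. A simple Top-up model attains this order, whereas the regret of SAA can be arbitrarily larger. Suppose in addition that routes have boundedly many stops and that the ridership level is at least $\max\{I,N\}$. Then a suitably tuned DrFRAM attains the optimal order with one bus type. With two types it need not: on three-route instances, every rule for choosing the Wasserstein radius has regret $\Omega(N^{-1/3})$, although $O(N^{-1/2})$ is attainable. The exponent $1/3$ is tight.

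*Key words:* Distributionally Robust, Transit Resource Allocation, Minimax Lower Bound, Sample Complexity

## 1. Introduction

A transit agency often has only a few weeks of reliable passenger counts when it assigns buses to routes. A route that was nearly empty in those weeks may be crowded later. This is costly under a min-max fairness objective, because one crowded route determines the outcome of an entire scenario.

Sun et al. (2023) address this problem with the Distributionally robust Fair transit Resource Allocation model (DrFRAM), which protects each sample against perturbations in a type-∞ Wasserstein ball. Their case study has 17 routes and 22 training scenarios. Their theory concerns how to solve the model, and their evidence on out-of-sample quality is numerical. We ask how well any policy can do with $N$ samples, and whether DrFRAM reaches that limit.

### 1.1. Literature Reviews

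Wasserstein models have finite-sample certificates (Mohajerin Esfahani and Kuhn 2018), for which radii of order $N^{-1/2}$ often suffice (Gao 2023). Among these works, the closest to our setting is Xie et al. (2021), who obtain such a radius for bottleneck combinatorial problems. Their basic robust decision model has the same solutions as SAA. In DrFRAM the decision appears in the denominator of the cost, so robustification changes the allocation.

Lam (2021) shows that, for smooth problems of fixed dimension, robustification cannot improve on SAA asymptotically in the sense of second-order stochastic dominance. Our bounds are finite-sample and uniform over instances, so they do not conflict with that result. Nietert and Kuhn (2026) identify regimes of linear regression in which Wasserstein robust optimization does, and does not, attain the minimax regret. Relative guarantees from samples are well studied for inventory problems (Levi et al. 2007, Besbes and Mouchtaki 2023). We know of no earlier minimax analysis of the transit model.

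Our proofs use Assouad's method (see Tsybakov 2009), chaining (see Vershynin 2018), and offset Rademacher complexity (Liang et al. 2015). General relative deviation bounds, such as those of Li et al. (2001), contain a logarithmic factor. We avoid it with a covering argument in the spirit of bracketing bounds for boxes (Gnewuch 2008). The protection that a radius gives to unobserved routes resembles add-constant smoothing in distribution estimation (Kamath et al. 2015).

### 1.2. Summary of Main Contributions

All results use the stable-ridership condition in Assumption 1. Constants in the upper bounds depend on its stability factor, the number of bus types, their capacity ratio, and the abandonment weight.

(i) For $R\ge3$, every policy has worst-case relative regret $\Omega(\Delta)$. This holds with one bus type, at most $3I/2$ buses, and constant total ridership (Proposition 1).

(ii) The Top-up model has regret $O(\Delta)$ for any number of stops (Proposition 2). Thus $\Theta(I\min\{R,I\}/\varepsilon^2)$ samples are necessary and sufficient for a small regret $\varepsilon$. When $R\ge I$, this is quadratic in the number of routes.

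(iii) With boundedly many stops and ridership at least $\max\{I,N\}$, a tuned DrFRAM has regret $O(\Delta)$, unless there are several bus types and $I^2<N<R^2$. In that case it has regret $O(\Delta^{2/3})$ (Proposition 3).

(iv) SAA can have regret $\Omega(\min\{R,RI/N\})$ (Proposition 4). With two bus types and a positive abandonment weight, no choice of radius improves the exponent $2/3$ in (iii) (Proposition 5).

**Notation.** We write $[n]=\{1,\dots,n\}$ and $(t)_+=\max\{t,0\}$. The mean of $f$ under $\mathbb P$ is $\mathbb Pf$, and $\mathbb E[Z;\mathcal E]=\mathbb E[Z\mathbf 1_{\mathcal E}]$. The smallest entry of a vector $\boldsymbol s$ is $s_{\min}$.

**Organization.** Section 2 defines the models, and Section 3 derives their properties. Sections 4 and 5 prove the lower and upper bounds. Section 6 gives the examples for SAA and DrFRAM, and Section 7 concludes.

## 2. Model Formulation

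We use the model of Sun et al. (2023). There are $I\ge2$ routes, and route $i$ has $J_i\le J$ stops. There are $K$ bus types. Type $k$ has $\eta_k$ buses of integer capacity $C_k\ge1$, after any distancing restriction. Put

$$S=\sum_k\eta_kC_k,\qquad \kappa=C_{\max}/C_{\min}.$$

An allocation gives each route $n_i\ge1$ buses of a single type $k(i)$, using at most $\eta_k$ buses of type $k$. The capacity of route $i$ is $s_i=n_iC_{k(i)}$. Let $\mathcal S\neq\emptyset$ be the set of feasible capacity vectors.

A scenario $\boldsymbol\xi=(\boldsymbol a,\boldsymbol\lambda)\in\Xi$ consists of alighting rates $a_{ij}\in[0,1]$ and arrivals $\lambda_{ij}\in\mathbb Z_+$. Starting from $L_{i0}=0$, the loads and abandon rates are

$$L_{ij}=\min\{s_i,\lceil(1-a_{ij})L_{i,j-1}\rceil+\lambda_{ij}\},\qquad A_{ij}=\frac{(\lceil(1-a_{ij})L_{i,j-1}\rceil+\lambda_{ij}-s_i)_+}{\lambda_{ij}},$$

with $A_{ij}=0$ if $\lambda_{ij}=0$. For a weight $\omega\ge0$, the cost is

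$$Q(\boldsymbol s,\boldsymbol\xi)=\max_{i,j}L_{ij}/s_i+\omega\max_{i,j}A_{ij}.$$

Let $q_i(s_i,\boldsymbol\xi)$ be the same expression restricted to route $i$. Let $\iota_{ij}$ be the load under unlimited capacity, and let $D_i(\boldsymbol\xi)=\max_j\iota_{ij}$ be the peak load of route $i$.

### 2.1. Out-of-sample Regret

**Assumption 1.** *For known $\Lambda\in(0,S]$ and $\alpha\ge1$, the unknown distribution $\mathbb P$ is concentrated on*

$$\Xi_0=\Big\{\boldsymbol\xi\in\Xi:\Lambda\le\sum_iD_i(\boldsymbol\xi)\le\alpha\Lambda\Big\}.$$

Only the system total is restricted. Passengers may shift between routes with arbitrary dependence. Define

$$R=S/\Lambda,\qquad\rho=\min\{R,I\},\qquad\Delta=\min\{\rho,\sqrt{\rho I/N}\}=\min\{R,\sqrt{\rho I/N}\}.$$

Let $F(\boldsymbol s)=\mathbb PQ(\boldsymbol s,\cdot)$, and let $\boldsymbol s^*$ minimize $F$ over $\mathcal S$, with value $v^*$. A policy maps $N$ independent samples from $\mathbb P$, possibly at random, to an allocation $\widehat{\boldsymbol s}\in\mathcal S$. Its relative regret is

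$$\operatorname{Reg}=\mathbb E[F(\widehat{\boldsymbol s})]/v^*-1.$$

### 2.2. Wasserstein Ambiguity Set and the Top-up Model

Let $\mathbb P_N$ be the empirical distribution. Each model below chooses

$$\widehat{\boldsymbol s}\in\arg\min_{\boldsymbol s\in\mathcal S}\mathbb P_N\bar Q(\boldsymbol s,\cdot),\qquad\bar Q(\boldsymbol s,\boldsymbol\xi)=\max_i\bar q_i(s_i,\boldsymbol\xi).\tag{1}$$

Our results hold for every tie-breaking rule.

DrFRAM uses a radius $\theta\ge0$ and the norm $\|\boldsymbol\xi\|=\max\{\gamma\|\boldsymbol a\|_\infty,\|\boldsymbol\lambda\|_\infty\}$ with $\gamma>0$. By equation (5) of Sun et al. (2023) and Lemma 1 below, it is (1) with

$$\text{(DrFRAM)}\qquad\bar q_i(x,\boldsymbol\xi)=\sup\{q_i(x,\boldsymbol\xi'):\boldsymbol\xi'\in\Xi,\ \|\boldsymbol\xi'-\boldsymbol\xi\|\le\theta\}.$$

DrFRAM adds passengers to every route. The Top-up model changes only routes whose peak load is below $\theta$:

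$$\text{(Top-up)}\qquad\bar q_i(x,\boldsymbol\xi)=\max\big\{q_i(x,\boldsymbol\xi),\ \min\{1,\theta/x\}\big\}.$$

Both models reduce to SAA when $\theta=0$.

## 3. Model Properties

### 3.1. Decomposition by Routes

The following lemma, proved in Appendix A.1, lets us analyze the models together.

**Lemma 1.** *We have $Q=\max_iq_i$. Set $\nu=1$ for the Top-up model, and set $\nu=2J$ for DrFRAM with integer $\theta$ and $\gamma\ge\alpha\Lambda$. In either case there are functions $\bar D_i$ such that, on $\Xi_0$:*

(a) *$\bar q_i(x,\boldsymbol\xi)$ is nonincreasing in the positive integer $x$;*

(b) *$\bar q_i(x,\boldsymbol\xi)=\bar D_i/x$ if $x\ge\bar D_i$, and $\bar q_i(x,\boldsymbol\xi)\in[1,1+\omega]$ otherwise;*

(c) *$\bar q_i\ge q_i$ and $\max\{D_i,\theta\}\le\bar D_i\le D_i+\nu\theta$.*

*In particular, (a) and (b) hold for $q_i$ and $D_i$.*

In this section and Section 5, we assume the setting of Lemma 1 with $\theta\le2\Lambda$. Hence $\bar D_i\le\Lambda_+:=(\alpha+2\nu)\Lambda$. The symbols $\lesssim$, $\gtrsim$, and $O(\cdot)$ hide constants that depend only on $K,\kappa,\alpha,\omega,\nu$.

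Since $\max_iD_i/s_i\ge\Lambda/S$, we have $Q\ge1/R$ on $\Xi_0$, and so $v^*\ge1/R$. Lemma 1 gives

$$\max\big\{1/R,\min\{1,\theta/s_{\min}\}\big\}\le\bar Q(\boldsymbol s,\boldsymbol\xi)\le(1+\omega)\min\{1,\Lambda_+/s_{\min}\}.\tag{2}$$

Therefore, for all $\boldsymbol s\in\mathcal S$ and $\boldsymbol\xi,\boldsymbol\xi'\in\Xi_0$,

$$\bar Q(\boldsymbol s,\boldsymbol\xi)\le\Gamma\bar Q(\boldsymbol s,\boldsymbol\xi'),\qquad\Gamma:=(1+\omega)(\alpha+2\nu)\min\{R,\ \Lambda/\theta,\ S/C_{\min}\},\tag{3}$$

where $\Lambda/0=\infty$. A positive radius thus limits how much worse an unobserved scenario can be than an observed one.

### 3.2. Reallocation and Second Moments

**Lemma 2.** *Let $\boldsymbol s\in\mathcal S$, $\boldsymbol b\in\mathbb R_+^I$, and $\epsilon\le1/2$. There is $\boldsymbol s'\in\mathcal S$ with $s_i'\ge\max\{b_i,(1-\epsilon)s_i\}$ for all $i$ if either*

(i) *$\epsilon\ge K(\sum_ib_i+IC_{\max})/S$, or*

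(ii) *all $b_i$ equal $b$ and $\epsilon\ge2K\kappa Ib/S$.*

*Proof:* Some type, say type 1, has $\eta_1C_1\ge S/K$. Consider the routes that use type 1 or have $b_i>s_i$. Give each of them the fewest type-1 buses that meet its requirement, and leave the other routes unchanged. The type-1 capacity used is at most $(1-\epsilon)\eta_1C_1+\sum_ib_i+IC_1$. Under (i), this is at most $\eta_1C_1$.

Under (ii), take $\boldsymbol s'=\boldsymbol s$ if $b\le C_{\min}$. Otherwise $C_{\max}\le\kappa b$, and (i) applies. □

Let $\bar v=\min_{\boldsymbol s}\mathbb P\bar Q(\boldsymbol s,\cdot)$. Apply Lemma 2(ii) to $\boldsymbol s^*$ with $\epsilon=1/2$ and $b=S/(4K\kappa I)$. Then $\bar q_i(s_i',\cdot)\le(1+\omega)\min\{1,2D_i/s_i^*+\nu\theta/b\}$, so

$$v^*\le\bar v\lesssim v^*+\theta I/S.\tag{4}$$

The next lemma shows that optimality itself controls the second moment of the cost.

**Lemma 3.** *Let $\mathbb P'$ be any distribution on $\Xi_0$, let $\boldsymbol s$ minimize $\mathbb P'\bar Q(\boldsymbol s,\cdot)$ over $\mathcal S$, and put $Z=\bar Q(\boldsymbol s,\cdot)$. Then $\mathbb P'Z^2\lesssim(\rho/R)\,\mathbb P'Z$.*

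*Proof:* Expectations in this proof are under $\mathbb P'$. Since $Z\le1+\omega$, it suffices to prove the bound with $I/R$ in place of $\rho/R$.

Suppose that $\boldsymbol s'\in\mathcal S$ satisfies $s_i'\ge(1-\epsilon)s_i$ and $s_i'\ge\min\{s_i,\Lambda_+\}$ for all $i$, where $\epsilon\le1/2$. Lemma 1(a) and (b) give $\bar Q(\boldsymbol s',\cdot)\le(1+2\epsilon)Z$. If also $\bar Q(\boldsymbol s',\cdot)\le Z/2$ on an event $\mathcal E$, optimality of $\boldsymbol s$ implies

$$\mathbb E[Z;\mathcal E]\le4\epsilon\,\mathbb EZ.\tag{5}$$

This inequality is trivial when $\epsilon>1/2$. We apply it twice.

First, use Lemma 2(ii) with $b=2\Lambda_+$ and $\epsilon=4K\kappa I\Lambda_+/S$. Then $\bar Q(\boldsymbol s',\cdot)\le1/2$, so (5) holds for $\mathcal E=\{Z\ge1\}$. Hence $\mathbb E[Z^2;Z\ge1]\lesssim(I/R)\mathbb EZ$.

Second, for $t\in(0,1)$, use Lemma 2(i) with

$$b_i=2s_i\mathbf 1\{s_i\le4\Lambda_+/t\},\qquad\epsilon_t=K\Big(\sum_ib_i+IC_{\max}\Big)/S.$$

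Each route either at least doubles its capacity, or retains capacity at least $2\Lambda_+/t$ and costs at most $t/2$. Thus (5) holds for $\mathcal E=\{t<Z<1\}$. This event is empty unless $t<T:=\min\{1,\Lambda_+/C_{\min}\}$. Therefore

$$\mathbb E[Z^2;Z<1]=\int_0^T\mathbb E[Z;t<Z<1]\,dt\le4\,\mathbb EZ\int_0^T\epsilon_t\,dt\le\frac{4K(8+\kappa)I\Lambda_+}{S}\,\mathbb EZ.\qquad\square$$

### 3.3. A Uniform Deviation Bound

A *chain* is a family of functions that is totally ordered by the pointwise order. By Lemma 1(a), the costs of one route at its different capacities form a chain. The following lemma is proved in Appendix A.2.

**Lemma 4.** *Let $\mathcal G_1,\dots,\mathcal G_h$ be finite chains of bounded nonnegative measurable functions, and let $\mathcal F=\{\max_ig_i:g_i\in\mathcal G_i\}$. For each $M>0$ there is a random variable $W\ge0$ with $\mathbb EW\le c_0Mh/N$, where $c_0$ is an absolute constant, such that*

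$$\mathbb Pf\le\mathbb P_Nf+3\,\mathbb P_Nf^2/M+W\qquad\text{for all }f\in\mathcal F\text{ with }f\le M.$$

## 4. A Lower Bound for Every Policy

**Proposition 1.** *There is an absolute constant $c>0$ with the following property. For all $I\ge2$, $N\ge1$, rational $R\ge3$, and $\omega\ge0$, there are a network and a level $\Lambda\ge\max\{I,N\}$ with $K=J=\alpha=1$, $S/\Lambda=R$, and at most $3I/2$ buses, such that every policy has $\operatorname{Reg}\ge c\Delta$ for some $\mathbb P$ satisfying Assumption 1.*

*Proof:* The proof has three steps.

**Step 1. The network.** Let $m=\lfloor I/2\rfloor$, $C=RI/(I+m)$, and $d=\min\{\lfloor C\rfloor,I\}$. Then $d\ge2$ and $d\ge\rho/3$. Count passengers in units of $z$, where $z\ge N$ is an integer such that $zC$ is an integer. The fleet has $I+m$ buses, each holding $C$ units.

In scenario $0$, each route has one unit of demand. In scenario $i\in[I]$, route $i$ has $d$ units, $d-1$ fixed other routes have none, and the remaining routes have one each. The total is always $\Lambda=zI$, and $S/\Lambda=R$. No passenger is ever abandoned, since $d\le C$.

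Every allocation gives some route exactly one bus. Hence $CQ=1$ in scenario $0$, while in scenario $i$,

$$d/n_i\le CQ\le\max\{1,d/n_i\}.\tag{6}$$

We identify an allocation with its vector $\boldsymbol n$ of bus counts.

**Step 2. A bound of order $\min\{1,\Delta\}$.** Put $p=1/(2md)$ and $\epsilon=\frac14\min\{1,(Np)^{-1/2}\}$. Then $\epsilon\ge\min\{1,\Delta\}/10$. Draw $\boldsymbol\sigma$ uniformly from $\{\pm1\}^m$, and let $w_{2r-1}=1+\epsilon\sigma_r$ and $w_{2r}=1-\epsilon\sigma_r$. Scenario $i\in[2m]$ has probability $pw_i$, and scenario $0$ has the remaining probability.

Let $\boldsymbol n^\sigma$ give two buses to each route with $w_i>1$ and one bus to every other route. By (6), $Cv^*\le CF(\boldsymbol n^\sigma)\le2$. Every feasible $\boldsymbol n$ has $\sum_{i\le2m}n_i\le3m$, with equality for $\boldsymbol n^\sigma$. Writing $\phi_i(n)=w_i/n+n/2$, we obtain

$$C\big(F(\boldsymbol n)-F(\boldsymbol n^\sigma)\big)\ge\frac1{2m}\sum_{i\le2m}\big[\phi_i(n_i)-\phi_i(n_i^\sigma)\big].$$

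Each bracket is nonnegative. It is at least $\epsilon/2$ when exactly one of $n_i$ and $n_i^\sigma$ equals 1.

Read the event $n_{2r-1}\ge2$ as the policy's guess that $\sigma_r=1$. Two sample distributions that differ only in $\sigma_r$ have Kullback–Leibler divergence

$$2Np\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le8Np\epsilon^2\le\frac12.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. Each guess is therefore wrong with probability at least $1/4$. The expectation of $C(F(\boldsymbol n)-v^*)$ is thus at least $\epsilon/16$, and some $\boldsymbol\sigma$ gives $\operatorname{Reg}\ge\epsilon/32$.

**Step 3. Large $\Delta$.** Let $g=\lfloor\min\{d,\sqrt{dI/N}\}\rfloor$, so that $\Delta\le3(g+1)$. Step 2 suffices if $g<384$, so assume $g\ge384$.

Form $k=\lfloor I/g\rfloor\ge I/(2g)$ disjoint blocks of $g$ routes. Choose one hidden route uniformly and independently in each block. Give the scenario of each hidden route probability $p=g/(2dk)$, and give scenario $0$ the remaining probability. Then $kp\le1/2$ and $Np\le Ng^2/(dI)\le1$.

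It is feasible to give $1+\lfloor g/2\rfloor$ buses to each hidden route and one bus to every other route. By (6), $Cv^*\le1+2kpd/g=2$.

Let $V$ be the number of blocks whose hidden scenario is absent from the sample. Then $\mathbb EV=k(1-p)^N\ge k/4$. Given the sample, the hidden route of each such block is still uniform in its block. These blocks contain $gV$ routes, which share at most $3I/2$ buses. By (6) and the Cauchy–Schwarz inequality, the conditional mean of $CF(\boldsymbol n)$ is at least

$$\frac{dp}{g}\cdot\frac{(gV)^2}{3I/2}=\frac{g^2V^2}{3kI}.$$

Its expectation is at least $g^2k/(48I)\ge g/96$. Hence some choice of hidden routes gives $\operatorname{Reg}\ge g/192-1\ge g/384$. □

## 5. Upper Bounds

We first bound the estimation error and then account for the bias introduced by $\theta$.

### 5.1. Estimation Error

**Lemma 5.** *Every solution of (1) satisfies*

$$\mathbb EF(\widehat{\boldsymbol s})\le\bar v\left(1+O\big(\sqrt{\rho I/N}+\Gamma I/N\big)\right).$$

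*Proof:* Let $\boldsymbol s^\circ$ attain $\bar v$. Put $X=\mathbb P_N\bar Q(\boldsymbol s^\circ,\cdot)$, $\mathcal E=\{X\le2\bar v\}$, and $f=\bar Q(\widehat{\boldsymbol s},\cdot)$. Optimality gives $\mathbb P_Nf\le X$. By (3), $f\le\Gamma X$ throughout $\Xi_0$.

On $\mathcal E^c$ we have $X\le2(X-\bar v)^2/\bar v$. Lemma 3, applied to $\mathbb P$, gives $\operatorname{Var}X\lesssim\rho\bar v/(RN)$. Since $v^*\ge1/R$,

$$\mathbb E[F(\widehat{\boldsymbol s});\mathcal E^c]\le2\Gamma\operatorname{Var}(X)/\bar v\lesssim\Gamma\rho v^*/N.\tag{7}$$

On $\mathcal E$ we have $f\le2\Gamma\bar v$. Lemma 3, applied to $\mathbb P_N$, also gives $\mathbb P_Nf^2\lesssim\rho\bar v/R\le\rho\bar v^2$. Apply Lemma 4 with $h=I$ and $M=\bar v(2\Gamma+\sqrt{\rho N/I})$ to get

$$\mathbb E[F(\widehat{\boldsymbol s});\mathcal E]\le\bar v+O\big(\rho\bar v^2/M+MI/N\big).$$

Adding (7) proves the claim. □

For small samples, Lemma 5 multiplies a large bias by a large estimation error. We avoid this product by applying Lemma 4 only to the routes that have large capacity under $\boldsymbol s^*$.

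**Lemma 6.** *If $N\le\rho I$ and $\Lambda\Delta/I\le\theta\le2\Lambda\Delta/I$, then $\mathbb EF(\widehat{\boldsymbol s})\lesssim\Delta v^*$.*

*Proof:* Here $1\le\Delta\le I$. If $\Delta=R$, use $F\le1+\omega$ and $v^*\ge1/R$. Otherwise $\Delta^2=\rho I/N$. By (3) and (4),

$$\Gamma\lesssim I/\Delta,\qquad\bar v\lesssim v^*+\Delta/R\lesssim\Delta v^*.$$

The claim follows if $2\bar v\ge1$, so assume $2\bar v<1$. Keep the event $\mathcal E$ from Lemma 5. The bound (7) is $O(\Delta v^*)$, so it remains to treat $\mathcal E$.

On $\mathcal E$, we have $\bar Q(\widehat{\boldsymbol s},\cdot)\le M:=\min\{1+\omega,2\Gamma\bar v\}$. For a fixed set $H\subseteq[I]$, Lemma 4 therefore gives

$$\mathbb E\Big[\mathbb P\max_{i\in H}\bar q_i(\widehat s_i,\cdot);\mathcal E\Big]\le8\bar v+c_0M|H|/N,\tag{8}$$

where an empty maximum is zero. There are two cases.

- Suppose $v^*\ge\Delta/R$. Then $\bar v\lesssim v^*$ and $1\le Rv^*/\Delta$, so $M\lesssim\rho v^*/\Delta$. With $H=[I]$, the bound (8) is $O(\Delta v^*)$.

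- Suppose $v^*<\Delta/R$. Then $\bar v\lesssim\Delta/R$ and $M\lesssim\rho/R$. Take $H=\{i:s_i^*>S\Delta/I\}$. Since $|H|\le I/\Delta$, the bound (8) is $O(\Delta/R)$, and hence $O(\Delta v^*)$. On $\mathcal E$, inequality (2) gives $\widehat s_{\min}\ge\theta/(2\bar v)\gtrsim S/I$. Thus every $i\notin H$ has $\widehat s_i\gtrsim s_i^*/\Delta$, and
$$q_i(\widehat s_i,\cdot)\le(1+\omega)\min\{1,D_i/\widehat s_i\}\lesssim\Delta\,Q(\boldsymbol s^*,\cdot).$$
The routes outside $H$ therefore also contribute $O(\Delta v^*)$. □

### 5.2. Guarantees for the Top-up Model and DrFRAM

Every choice of parameters falls into exactly one of three regimes:

- **Regime A:** $N\ge R\max\{R,I\}$.
- **Regime B:** $N<R\max\{R,I\}$ and $N\le\rho I$.
- **Regime C:** $I^2<N<R^2$.

**Proposition 2.** *Under Assumption 1, set $\theta=0$ in Regime A and $\theta=\Lambda\Delta/I$ otherwise. Then the Top-up model has $\operatorname{Reg}=O(\Delta)$, with a constant depending only on $K,\kappa,\alpha,\omega$.*

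*Proof:* In Regime A, we have $\bar v=v^*$, $\Gamma\lesssim R$, and $RI/N\le\sqrt{\rho I/N}=\Delta$. Lemma 5 applies. Regime B is Lemma 6.

In Regime C, we have $\Delta=I/\sqrt N<1$ and $S/\sqrt N>\Lambda$. Write $u=\theta I/\Lambda$. Lemma 5 and (3) give

$$\mathbb EF(\widehat{\boldsymbol s})\le\bar v\big(1+O(\Delta+\Delta^2/u)\big).\tag{9}$$

Here $u=\Delta$, so it suffices to show, for some $\epsilon=O(\Delta)$, that

$$\bar v\le(1+O(\epsilon))v^*.\tag{10}$$

Whenever $u\le2$ and $\epsilon>1/2$, inequality (10) follows from (4).

Take $b=\alpha S/\sqrt N$ and $\epsilon=2K\kappa\alpha\Delta$. If $\epsilon\le1/2$, apply Lemma 2(ii) to $\boldsymbol s^*$. Since $s_i'\ge b\ge\max\{D_i,\theta R\}$,

$$\bar q_i(s_i',\cdot)=\max\{D_i,\theta\}/s_i'\le\max\big\{(1+2\epsilon)\min\{1,D_i/s_i^*\},\,1/R\big\}\le(1+2\epsilon)Q(\boldsymbol s^*,\cdot).$$

This proves (10). □

**Proposition 3.** *Suppose Assumption 1 holds, $\Lambda\ge\max\{I,N\}$, and $\gamma\ge\alpha\Lambda$. There is an integer radius, depending only on $I,N,\Lambda$ and the fleet, for which DrFRAM has*

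$$\operatorname{Reg}=\begin{cases}O(\Delta^{2/3}),&\text{if }K\ge2\text{ and }I^2<N<R^2,\\O(\Delta),&\text{otherwise.}\end{cases}$$

*The constants depend only on $K,\kappa,\alpha,\omega,J$.*

*Proof:* The bound on $\Lambda$ ensures that rounding up at most doubles each radius below. In Regime A, take $\theta=0$, as in Proposition 2. In Regime B, take $\theta=\lceil\Lambda\Delta/I\rceil$ and use Lemma 6.

In Regime C, we combine (9) with (10). As before, we may assume $\epsilon\le1/2$ when proving (10).

- Suppose $K=1$ and $\eta_1\le\sqrt N$. Take $\theta=0$. Then $\bar v=v^*$ and $\Gamma\lesssim S/C_1\le\sqrt N$, so Lemma 5 applies directly.

- Suppose $K=1$ and $\eta_1>\sqrt N$. Take $\theta=\lceil\Lambda/\sqrt N\rceil$, so that $u\in[\Delta,2\Delta]$. Put
$$b=(\alpha+2\nu)S/\sqrt N\ge\max\{\Lambda_+,\nu\theta R\},\qquad\epsilon=I(b+C_1)/S=O(\Delta).$$
Round each capacity $(1-\epsilon)s_i^*+b$ up to a whole number of buses. The resulting $\boldsymbol s'$ is feasible, and
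$$\bar q_i(s_i',\cdot)\le\min\left\{1,\frac{D_i+\nu\theta}{(1-\epsilon)s_i^*+b}\right\}\le\max\big\{(1+2\epsilon)Q(\boldsymbol s^*,\cdot),\,1/R\big\}.$$
This proves (10).

- Suppose $K\ge2$. Take $\theta=\lceil\Lambda\Delta^{4/3}/I\rceil$, so that $u\in[\Delta^{4/3},2\Delta^{4/3}]$. Apply Lemma 2(ii) to $\boldsymbol s^*$ with
$$b=(\alpha+2\nu)S\Delta^{2/3}/I\ge\Lambda_+,\qquad\epsilon=2K\kappa(\alpha+2\nu)\Delta^{2/3}.$$
Then
$$\bar q_i(s_i',\cdot)\le D_i/s_i'+\nu\theta/b\le(1+2\epsilon)Q(\boldsymbol s^*,\cdot)+O(\Delta^{2/3}/R).$$
This proves (10), and (9) gives regret $O(\Delta^{2/3})$. □

## 6. Limits of SAA and DrFRAM

### 6.1. The Value of Robustification

**Proposition 4.** *Under Assumption 1, SAA has $\operatorname{Reg}=O(\Delta+\min\{R,RI/N\})$, with a constant depending only on $K,\kappa,\alpha,\omega$. Conversely, for all integers $I,R\ge2$ and $N\ge1$, there is an instance with $K=J=\alpha=1$ and $\Lambda\ge\max\{I,N\}$ on which SAA has $\operatorname{Reg}\ge\min\{R,RI/N\}/64$.*

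*Proof:* The upper bound follows from Lemma 5 with $\theta=0$, together with $F\le(1+\omega)Rv^*$.

For the lower bound, take a large integer $\Lambda$ and $R\Lambda$ buses of capacity one. In scenario $0$, all $\Lambda$ passengers use route 1. In scenario $i\in\{2,\dots,I\}$, one of them uses route $i$ instead. Each scenario $i\ge2$ has probability $p=1/(2\max\{I,N\})$, and scenario $0$ has the remaining probability.

Give $R$ buses to each route $i\ge2$ and the rest to route 1. As $\Lambda\to\infty$, this costs at most $(1+o(1))/R<1$ in every scenario. Hence $v^*\le(1+o(1))/R$. Also $\widehat s_1\ge\Lambda$, because otherwise every scenario costs at least 1.

Fix $i\ge2$. With probability at least $1/4$, the first sample is scenario $0$ and scenario $i$ is never observed. In that event $\widehat s_i=1$, since moving a second bus from route $i$ to route 1 would strictly reduce the empirical cost. Scenario $i$ then costs at least 1. Every scenario costs at least $1/R$, so

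$$R\,\mathbb EF(\widehat{\boldsymbol s})-1\ge(R-1)(I-1)p/4\ge\min\{R,RI/N\}/32.$$

Taking $\Lambda$ large enough completes the proof. □

For fixed $I$ and $N$, the regret of SAA on these instances is unbounded as $R$ grows, while that of a tuned DrFRAM stays $O(I/\sqrt N)$. When $3\le R\le I\le N\le RI$, the worst-case regret of SAA has order $RI/N$, and the optimal order is its square root.

### 6.2. Two Bus Types

The next example shows that the weaker bound in Proposition 3 cannot be repaired by tuning. A radius large enough to protect an unobserved route also exaggerates the load of a small, regularly used route. DrFRAM then moves that route off the bus type that suits it.

**Proposition 5.** *Let $\omega>0$ and $N=n^3$, where $n$ is a sufficiently large integer. There is an instance with $I=3$, $K=2$, $J=\kappa=1$, $\alpha=2$, and $\Lambda=N$ that has the following property. With probability at least $1/3$, every optimal solution of DrFRAM, for every $\theta\ge0$ and $\gamma>0$, satisfies*

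$$F(\widehat{\boldsymbol s})\ge\big(1+N^{-1/3}/60\big)v^*.$$

*Hence every rule for selecting the radius, even one that knows $\mathbb P$, has $\operatorname{Reg}\ge N^{-1/3}/180$, although $\Delta=3N^{-1/2}$.*

*Proof:* The proof has three steps.

**Step 1. The instance.** All buses have capacity one. There are $B=N^2$ buses of type 1 and $B/n$ of type 2. The demand vector is $\Lambda\boldsymbol y$, where $\boldsymbol y$ is one of

$$\boldsymbol y^1=(1,0,0),\qquad\boldsymbol y^2=(1,1/n,0),\qquad\boldsymbol y^3=(0,0,1).$$

Scenario $\boldsymbol y^3$ has probability $1/N$, and the other two are equally likely.

Put $x_i=s_i/B$ and $U=\max_iy_i/x_i$. Then $NQ=\psi(U)$, where $\psi(U)=U$ for $U\le N$ and $\psi(U)=N+\omega N(1-N/U)$ for $U>N$. The function $\psi$ is strictly increasing. DrFRAM adds $\tau=\lfloor\theta\rfloor/\Lambda$ to every $y_i$.

Give route 2 all type-2 buses, route 3 exactly $\lceil B/\sqrt N\rceil$ type-1 buses, and route 1 the rest. This shows that $Nv^*\le1+O(n^{-3/2})$.

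**Step 2. Near-optimal allocations.** Suppose $NF(\boldsymbol s)\le1+1/(50n)$. Let $\psi_r$ be the value of $NQ$ in scenario $\boldsymbol y^r$. Since $1\le\psi_1\le\psi_2$, for large $n$ we have

$$(\psi_1-1)+(\psi_2-1)\le\frac2{25n},\qquad\psi_3\le\frac{n^2}{25}.$$

It follows that

$$x_1\ge1-\frac1{25n},\qquad x_2\ge\frac1n-\frac2{25n^2},\qquad x_3\ge\frac{25}{n^2}.$$

Route 1 must use type 1. Since $x_1+x_2>1$, route 2 uses type 2. Since $x_2+x_3>1/n$, route 3 uses type 1. In particular, $x_2\le1/n$ and $x_3\le1/(25n)$.

**Step 3. DrFRAM rejects these allocations.** Consider the event that $\boldsymbol y^3$ is unobserved and that each of $\boldsymbol y^1,\boldsymbol y^2$ makes up at least a third of the sample. Its probability tends to $1/e>1/3$. We show that, on this event, no allocation from Step 2 solves DrFRAM.

For $\tau>0$, let $\boldsymbol z=(1+\tau,1/n+\tau,\tau)$. Let $\boldsymbol s'$ give route $i$ exactly $\lceil(B-3)z_i/\|\boldsymbol z\|_1\rceil$ type-1 buses. This allocation is feasible. In both perturbed sample scenarios it has

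$$U\le\frac B{B-3}\Big(1+\frac1n+3\tau\Big)\le1+\frac2n+4\tau.\tag{11}$$

There are three cases.

- Suppose $\tau\le x_3/2$. Move one bus from route 3 to route 1. The ratio of route 3 remains at most 1. The ratio of route 1 strictly decreases and remains at least 1. In the perturbed scenario $\boldsymbol y^1$, the ratio of route 2 is $\tau/x_2<1$. Thus the cost strictly decreases in that scenario and does not increase in the other.

- Suppose $x_3/2<\tau\le1/n$. Then $\tau>12/n^2$. Under $\boldsymbol s$, the perturbed scenarios have $U\ge1$ and $U\ge1+n\tau$, respectively. The empirical mean of $\psi(U)$ is therefore at least $1+n\tau/3$. For $n\ge24$, this exceeds the bound in (11), so $\boldsymbol s'$ is strictly better.

- Suppose $\tau>1/n$. Under $\boldsymbol s$, both perturbed scenarios have $U\ge\tau/x_3\ge25n\tau$. This exceeds the bound in (11), so $\boldsymbol s'$ is again strictly better.

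Every DrFRAM solution therefore has $NF(\widehat{\boldsymbol s})>1+1/(50n)$. Together with Step 1, this proves the claim for large $n$. □

## 7. Conclusion

Under stable total ridership and $R\ge3$, the minimax relative regret of fair transit allocation has order $\min\{R,\sqrt{I\min\{R,I\}/N}\}$ when $K,\kappa,\alpha,\omega$ are bounded. Under the conditions of Proposition 3, no policy improves the worst-case regret of a tuned single-type DrFRAM by more than a constant factor. With two types and three routes, the Top-up model improves the worst-case rate from $N^{-1/3}$ to $N^{-1/2}$.

These guarantees concern exact optimal solutions, and the constants are too large to give numerical predictions for a particular agency. The best dependence on the number of bus types, on their capacity ratio, and, for DrFRAM, on the number of stops remains open.

## Appendix A: Proofs

### A.1. Proof of Lemma 1

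*Proof:* Give route $i$ capacity $x$. If $x\ge D_i$, then $L_{ij}=\iota_{ij}$ at every stop and nobody is abandoned, so $q_i=D_i/x$. If $x<D_i$, the route is full at the first stop with $\iota_{ij}>x$. Abandon rates are at most 1, so $q_i\in[1,1+\omega]$. A route with a positive abandon rate has utilization 1, which gives $Q=\max_iq_i$.

By induction on $j$, increasing $x$ by one increases each of $L_{ij}$ and $\lceil(1-a_{ij})L_{i,j-1}\rceil$ by zero or one. Hence $A_{ij}$ is nonincreasing in $x$. So is the utilization $\min\{1,D_i/x\}$. This proves (a) and (b) for $q_i$.

For the Top-up model, take $\bar D_i=\max\{D_i,\theta\}$. Properties (a)–(c) follow directly.

For DrFRAM, let $\bar D_i$ be the maximum of $D_i$ over the ball. Taking suprema preserves (a) and (b). The ball contains $\boldsymbol\xi$ and the scenario obtained by adding $\theta$ to $\lambda_{i1}$, which gives the lower bounds in (c).

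For the upper bound, let $\boldsymbol\xi'$ lie in the ball, with unconstrained loads $\iota'_{ij}$. Suppose $\iota'_{i,j-1}\le\iota_{i,j-1}+r$ for an integer $r\ge0$. Since $\iota_{i,j-1}\le\alpha\Lambda\le\gamma$,

$$(1-a'_{ij})\iota'_{i,j-1}\le(1-a_{ij})\iota_{i,j-1}+\theta+r.$$

Rounding up and adding the arrivals gives $\iota'_{ij}\le\iota_{ij}+r+2\theta$. By induction, $\bar D_i\le D_i+2J\theta$. □

### A.2. Proof of Lemma 4

*Proof:* All constants in this proof are absolute. In Steps 1 and 2, fix the sample and view functions as vectors in $\mathbb R_+^N$, with the Euclidean norm. Write $\vee$ for the coordinatewise maximum, and put $T_r=\{f\in\mathcal F:\|f\|\le r\}\cup\{0\}$.

**Step 1. Covering $T_r$.** Join $0$ and the successive members of $\mathcal G_i$ by line segments. This gives a continuous, coordinatewise nondecreasing path.

Fix $\varepsilon>0$ and $f=g_1\vee\dots\vee g_h\in T_r$. Starting with $f_0=0$, define

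$$m_i=\left\lfloor\frac h{\varepsilon^2}\big(\|f_{i-1}\vee g_i\|^2-\|f_{i-1}\|^2\big)\right\rfloor.$$

By continuity, the $i$th path contains a point $g_i'\le g_i$ such that $f_i=f_{i-1}\vee g_i'$ satisfies $\|f_i\|^2=\|f_{i-1}\|^2+m_i\varepsilon^2/h$. Comparable nonnegative vectors of equal norm coincide. Hence $f_i$ is determined by $f_{i-1}$ and $m_i$.

We have $f_h\le f$, and coordinatewise,

$$(f-f_h)^2\le f^2-f_h^2\le\sum_i\big((f_{i-1}\vee g_i)^2-f_i^2\big).$$

For the last inequality, every summand is nonnegative, and the summand with $g_i=f$ at the given coordinate is already large enough. Summing over coordinates gives $\|f-f_h\|\le\varepsilon$.

Finally, $\sum_im_i\le hr^2/\varepsilon^2$. Counting these integer vectors shows that $T_r$ is covered by at most $[e(1+r^2/\varepsilon^2)]^h$ balls of radius $\varepsilon$.

**Step 2. Chaining.** Let $\boldsymbol\sigma$ be uniform on $\{\pm1\}^N$, and put $Y(r)=\max_{f\in T_r}\langle\boldsymbol\sigma,f\rangle$. Let $\mathcal N(\varepsilon)$ be the covering number of $T_r$. Dudley's tail inequality (Vershynin 2018, Theorem 8.1.6) states that, for each $u\ge0$, with probability at least $1-2e^{-u^2}$,

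$$Y(r)\le O\Big(\int_0^r\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon+ur\Big).$$

By Step 1, the integral is $O(r\sqrt h)$. Hence $\mathbb EY(r)^4=O(r^4h^2)$.

For $t>0$, set $r_j=2^j\sqrt h/t$. Splitting $\mathcal F$ by norm and using $(y-a)_+\le y^4/a^3$ for $y\ge0$ and $a>0$, we get

$$\mathbb E\max_{f\in\mathcal F}\big(\langle\boldsymbol\sigma,f\rangle-t\|f\|^2\big)_+\le\mathbb EY(r_0)+\sum_{j\ge1}\frac{\mathbb EY(r_j)^4}{(tr_{j-1}^2)^3}=O(h/t).$$

**Step 3. Symmetrization.** Define

$$W(\mathcal F,t)=\max_{f\in\mathcal F}\big((\mathbb P-\mathbb P_N)f-t(\mathbb P+\mathbb P_N)f^2\big)_+.$$

Use Jensen's inequality to replace $\mathbb P$ by the empirical distribution of an independent sample. Then exchange corresponding observations of the two samples at random. The quadratic term is unchanged by these exchanges, so

$$\mathbb EW(\mathcal F,t)\le\frac2N\,\mathbb E\max_{f\in\mathcal F}\big(\langle\boldsymbol\sigma,f\rangle-t\|f\|^2\big)_+=O\Big(\frac h{tN}\Big).$$

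The class $\mathcal F^2=\{f^2:f\in\mathcal F\}$ also consists of maxima over $h$ chains. Put $W_1=W(\mathcal F,1/M)$ and $W_2=W(\mathcal F^2,1/(3M^2))$. If $f\le M$, then

$$(\mathbb P-\mathbb P_N)f^2\le\tfrac13(\mathbb P+\mathbb P_N)f^2+W_2,$$

so $\mathbb Pf^2\le2\,\mathbb P_Nf^2+\frac32W_2$. Substituting this into the definition of $W_1$ proves the lemma with $W=W_1+3W_2/(2M)$. □
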